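# Average Budget Constraints with Time-Varying Arrivals: Optimal Regret and a Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online resource allocation in which $m$ running-average cost constraints must hold in every period. Arrivals are independent, and their known distributions may change arbitrarily over time. Under local regularity conditions, we determine the optimal regret against the hindsight linear program on every instance, up to constant factors. It is the number of dyadic time intervals $I$ across which the fluid shadow price falls by at least $|I|^{-1/2}$. This number ranges from $\ln T$ to $T^{1/3}$, and a policy with multiscale square-root buffers attains it. For one constraint and smoothly drifting arrivals, we find the exact leading term, $0.8595\ldots\times\mathcal I\,T^{1/3}$, where $\mathcal I$ is an explicit integral along the price path. We also show that an unknown horizon raises the optimal regret for i.i.d. arrivals from $\Theta(\ln T)$ to $\Theta(T^{1/3})$.

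## 1. Introduction

Many online allocation systems are judged by a running average. A testing platform limits the average null probability of its discoveries, and a public agency limits its average cost per client. Ao, Chen, Simchi-Levi and Zhu (2024) modelled such a requirement as a budget that starts at zero, is refilled by cheap requests, and may never be overdrawn. For i.i.d. arrivals they proved $O(\sqrt T)$ regret in general, and $O(\ln^2T)$ regret for finitely many types by means of logarithmic safety buffers.

The data behind this model have continuous costs, time-dependent distributions and often no known horizon. Ao et al. address these features with heuristics. What any policy can achieve in their presence was left open.

Time variation matters because a late surplus cannot pay for an early request. The shadow price of the budget can therefore fall over time, and a buffer carried across a fall loses value. A thin buffer, on the other hand, needs frequent and costly corrections. We show that this trade-off determines the optimal regret.

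| Fluid price or arrivals | Optimal regret |
|---|---|
| Constant price, including i.i.d. arrivals | $\Theta(\ln T)$ |
| $k$ price levels | $O(k\ln(2T/k))$ |
| Price falling linearly by a total of $d$ | $\Theta(\ln T+d^{2/3}T^{1/3})$ |
| Arbitrary price path | $\Theta(\Gamma)$, with $\Gamma$ as in Definition 1 |
| Smooth drift, one constraint | $(0.8595\ldots\,\mathcal I+o(1))\,T^{1/3}$ |
| I.i.d. arrivals, unknown horizon | $\Theta(T^{1/3})$ |

*Table 1. Results for regular instances.*

### 1.1. Applications with Time-Varying Arrivals

**Online false discovery rate control.** When promising hypotheses are screened first, strong signals become rarer over time. Anomaly rates in monitoring data also follow seasons and trends. Separate error targets for several groups give several constraints.

**Per-capita services and advertising.** Case mixes and conversion rates change during a planning period. Discounting alone makes a stationary problem time-varying.

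### 1.2. Main Contributions

1. **The optimal regret of every regular instance.** We define a number $\Gamma$ from the fluid price path. Our Multiscale Square-root Buffer (MSB) policy has regret $O(\Gamma)$, and every policy has regret $\Omega(\Gamma)$ on the same instance (Theorems 1 and 2). There is no bound on the variation of the distributions, and no strict complementarity assumption. The i.i.d. case gives $\Theta(\ln T)$, which answers the closing question of Ao et al. about a fixed continuous distribution.

2. **An exact cube-root law.** For one constraint and smooth drift, we compute the leading terms of both the online loss and the hindsight loss relative to the fluid bound (Theorem 3). Any smooth drift that makes the limiting price nonconstant rules out polylogarithmic regret.

3. **The cost of an unknown horizon.** For i.i.d. arrivals, the best horizon-free regret is $\Theta(T^{1/3})$ (Theorem 4).

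### 1.3. Related Work

**Allocation with replenishment.** The closest work after Ao et al. is Chen et al. (2026). For i.i.d. non-degenerate continuous arrivals and several resources, they obtain $O(\ln^2T)$ regret by first accumulating and then spending a reserve. They do not assume a known distribution, whereas we do. MSB applies their accumulate-then-spend idea at many time scales. Vera et al. (2024) treat restocking with finitely many types. Chiefari et al. (2026) obtain $\tilde O(\sqrt T)$ bounds with an initial budget and a replenishing action.

**Allocation with a total budget.** Logarithmic regret for continuous i.i.d. arrivals goes back to Lueker (1998); see also Li and Ye (2022) and Bray (2025). Our regularity conditions are local versions of those common in this literature. Xu et al. (2026) and Feng et al. (2026) obtain polylogarithmic regret for non-stationary arrivals from a single sample per period. Theorem 2 shows that such guarantees fail under average budget constraints, even with known distributions.

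**Cube-root phenomena.** Cube-root losses are known for pricing in stationary queues with explicit waiting costs (Kim and Randhawa 2018, Varma et al. 2023). Airy functions solve related drift control problems (Ata and Barjesteh 2023), and the diffusion behind our online constant is that of Ferrari and Spohn (2005). Our hindsight constant comes from Daniels and Skyrme (1985) and Janson et al. (2010), and the level-set argument leading to it follows Groeneboom (1985). The rates in Table 1 parallel the risk bounds of isotonic regression (Zhang 2002, Chatterjee et al. 2015). Barrier prices that protect a stock appear in Kanoria and Qian (2024).

### 1.4. Notations

Write $[T]=\{1,\dots,T\}$ and $x^\pm=\max\{\pm x,0\}$. For vectors, $|\cdot|$ is the $\ell_1$ norm, and inequalities and positive parts are coordinatewise. The all-ones vector is $\mathbf 1$, and $\mathbf e_j$ is a unit vector. Intervals of periods contain only integers, and $|I|$ is the number of periods in $I$.

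Positive constants $c,C,T_0$ depend only on $m$ and on $\eta,L$ below. In Theorem 3 and its proof they may also depend on the family of distributions. Unless stated otherwise, $T\ge T_0$.

## 2. Problem Setup

The request of period $t$ has a reward $r_t$ and, for each constraint $i\in[m]$, a cost and a weight. Let $a_{t,i}$ be the cost minus the weight times the permitted average. After seeing $(r_t,a_t)$, the decision maker irrevocably chooses $X_t\in\{0,1\}$. The average budget constraints are

$$B_t:=-\sum_{s\le t}a_sX_s\ \ge\ 0\qquad\text{for all }t\in[T],\text{ almost surely}.\tag{1}$$

The pairs $(r_t,a_t)\in[0,1]\times[-1,1]^m$ are independent with known laws $\mathcal D_t$. The coordinates of $a_t$ may have different signs.

### 2.1. Analysis Framework

Let $f(\pi)$ be the expected reward of a policy $\pi$. We use the benchmarks of Ao et al.:

- DP is the best online policy.
- HO maximizes reward subject to (1), knowing all arrivals.
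- $\mathrm{HO}_L$ does the same with $X_t\in[0,1]$.
- DLP imposes each constraint in (1) only in expectation.

Thus $f(\mathrm{DP})\le f(\mathrm{HO})\le f(\mathrm{HO}_L)\le f(\mathrm{DLP})$. Define

$$\mathrm{Reg}(\pi)=f(\mathrm{HO}_L)-f(\pi),\qquad \mathrm{Gap}(\pi)=f(\mathrm{DLP})-f(\pi).$$

For $p\in\mathbb R^m$, put

$$g_t(p)=\mathbb E(r_t-p\cdot a_t)^+,\qquad \bar a_t(p)=\mathbb E[a_t\mathbb 1\{r_t>p\cdot a_t\}].$$

*Using price $p$* means accepting exactly when $r_t>p\cdot a_t$. A *price path* is a sequence of vectors $\nu_1\ge\dots\ge\nu_T\ge\nu_{T+1}=0$. The *fluid price* $\lambda$ is a price path minimizing $\sum_tg_t(\lambda_t)$, which is the dual of DLP.

**Assumption 1.** There are $\eta\in(0,1/2]$ and $L\ge1$ such that for every $t\in[T]$:

(i) $\mathbb P(a_t\le-\eta\mathbf 1)\ge\eta$. We call such a request a *replenishment*.

(ii) $\eta\le|\lambda_t|\le L$.

(iii) $\mathbb P(|r_t-p\cdot a_t|\le x)\le Lx$ for all $x>0$ and $|p-\lambda_t|\le\eta$.

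(iv) $g_t(\lambda_t+d)\ge g_t(\lambda_t)-d\cdot\bar a_t(\lambda_t)+\eta|d|^2$ for $|d|\le\eta$.

Condition (ii) requires some constraint to be scarce, but individual prices may vanish. Conditions (iii) and (iv) bound the density of marginal requests from above and below.

For example, take $m=1$, $r_t=1$ and $a_t=q_t-\alpha$, where $q_t$ is a posterior null probability and $\alpha$ is the target level. Suppose the densities of the $q_t$ on $[0,1]$ are uniformly bounded above and below, and $\mathbb Eq_t-\alpha$ is uniformly positive. The fluid price lies between the smallest and largest zeros of the functions $\bar a_t$, since truncating a price path to that range improves it. Assumption 1 follows.

Define the price drops and the fluid budget by

$$\mu_t=\lambda_t-\lambda_{t+1},\qquad b_t=-\sum_{s\le t}\bar a_s(\lambda_s).$$

By (iii), $\nabla g_t=-\bar a_t$ near $\lambda_t$, so the gradient of the dual objective with respect to $\mu_t$ is $b_t$. Hence

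$$b_t\ge0,\qquad \mu_t\cdot b_t=0.\tag{2}$$

The *decision loss* of $x\in[0,1]$ at price $p$ is

$$\Delta_t(p,x)=(r_t-p\cdot a_t)^+-(r_t-p\cdot a_t)x=|r_t-p\cdot a_t|\,\big|x-\mathbb 1\{r_t>p\cdot a_t\}\big|.$$

For any price path $\nu$ and any decisions $x_t$ with budget path $B_t$, feasible or not, summation by parts gives

$$\sum_{t>s}r_tx_t=\nu_{s+1}\cdot B_s+\sum_{t>s}(r_t-\nu_t\cdot a_t)^+-\sum_{t>s}\big[\Delta_t(\nu_t,x_t)+(\nu_t-\nu_{t+1})\cdot B_t\big].\tag{3}$$

Write $\zeta_t=r_t-\lambda_t\cdot a_t$ and $X_t^*=\mathbb 1\{\zeta_t>0\}$. By (2) and (3), $X^*$ solves DLP, its value is $\sum_tg_t(\lambda_t)$, and

$$\mathrm{Gap}(\pi)=\sum_t\mathbb E\Delta_t(\lambda_t,X_t)+\sum_t\mu_t\cdot\mathbb EB_t.\tag{4}$$

The second sum is the cost of carrying a buffer while its price falls.

For one constraint, the choice between the two hindsight benchmarks is immaterial.

**Proposition 1.** If $m=1$ and Assumption 1 holds, then $f(\mathrm{HO}_L)-f(\mathrm{HO})\le C$.

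### 2.2. Steep Intervals

Let $N=\lceil\log_2T\rceil$. A *dyadic interval* is a set $(k2^j,(k+1)2^j]\subseteq(0,2^N]$ with integers $j,k\ge0$. Put $\mu_t=0$ for $t>T$ and $\mu(I)=\sum_{t\in I}|\mu_t|$. The final drop $\mu_T=\lambda_T$ is included.

**Definition 1.** A dyadic interval $I$ is *steep* if $\mu(I)\ge|I|^{-1/2}$. Let $\Gamma$ be the number of steep intervals, and $\Gamma_j$ the number of length $2^j$.

Budget fluctuations over $I$ have size $|I|^{1/2}$. So $I$ is steep when carrying one such fluctuation across it costs at least a constant. Every ancestor of a steep interval is steep, and $\Gamma_j\le L2^{j/2}$.

**Proposition 2.** Under Assumption 1,

$$c\ln T\le\Gamma\le C\big(\ln T+|\lambda_1-\lambda_T|^{2/3}T^{1/3}\big).$$

The upper bound is tight up to constants when $\lambda_t$ is affine in $t\in[T]$. If $\lambda_1,\dots,\lambda_T$ take $k$ values, then $\Gamma\le Ck\ln(2T/k)$.

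## 3. Optimal Regret for Every Regular Instance

### 3.1. Buffers Should Follow the Price

A small change of price steers the budget in any direction at quadratic cost. This is part (a) below; parts (b) and (c) serve the lower bounds.

**Lemma 1.** Under Assumption 1 the following hold.

(a) If $|u|\le\eta^2/2$, there is a price $p_t(u)$ with $\bar a_t(p_t(u))=\bar a_t(\lambda_t)-u$. Using it gives $\mathbb E\Delta_t(\lambda_t,X_t)\le|u|^2/\eta$.

(b) If $p$ satisfies the bound in (iii) and $X\in[0,1]$ is random, then $\mathbb E|X-\mathbb 1\{r_t>p\cdot a_t\}|\le2\sqrt{L\,\mathbb E\Delta_t(p,X)}$.

(c) Let $c_0=\eta/(2L+1)$ and $d\ne0$. With probability at least $c_0\min\{|d|,\eta\}$, the numbers $\zeta_t$ and $\zeta_t-d\cdot a_t$ have opposite signs and satisfy
$$|\zeta_t|\ge c_0\min\{|d|,\eta\},\qquad|\zeta_t-d\cdot a_t|\ge c_0|d|.$$
Moreover, $\mathbb P(\zeta_t\le-c_0\eta)\ge c_0\eta$.

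Set $\delta=\eta^2/(2m)$, $M=\lceil100\delta^{-2}\ln T\rceil$ and $t_0=\lceil Me^{4/\delta}\rceil$. Define the local time scale

$$\ell_t=\max\Big\{M^2,\ \min_{I\text{ steep}}\big(|I|+\operatorname{dist}(t,I)\big)\Big\}.$$

The policy keeps each budget above its fluid level, with a buffer of order at most $\sqrt{\ell_t}$.

> **Algorithm 1. Multiscale Square-root Buffer (MSB)**
>
> 1. For $t\le t_0$, let $\theta_t=\min\{1,\frac\delta4(\ln(t/M))^+\}$. With probability $\theta_t$, use price $p_t(\delta\mathbf 1)$. Otherwise accept exactly the replenishments.
> 2. For $t\ge t_0$, let $Z_t=(B_t-b_t)-(B_{t_0}-b_{t_0})$. In period $t>t_0$, use price $p_t(u_t)$, where
> $$u_{t,i}=\frac9{\max\{Z_{t-1,i},\,9/\delta\}}-\min\Big\{\frac{9Z_{t-1,i}^+}{\ell_t},\ \delta\Big\}.$$
> 3. If a decision would violate (1), reject that request and all later ones.

**Theorem 1.** Under Assumption 1, $\mathrm{Reg}(\mathrm{MSB})\le\mathrm{Gap}(\mathrm{MSB})\le C\Gamma$.

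### 3.2. No Policy Avoids the Steep Intervals

**Theorem 2.** On every instance satisfying Assumption 1, every online policy has $\mathrm{Reg}(\pi)\ge c\Gamma$. This includes randomized policies and policies that accept fractions of requests.

The optimal regret is therefore $\Theta(\Gamma)$. Up to constants, it depends on $\mathcal D_1,\dots,\mathcal D_T$ only through the fluid price.

All the rates in Table 1 occur. Take a regular i.i.d. instance with constant price $\lambda$, and multiply its rewards by nonincreasing factors $q_t\in[1/2,1]$. Then $g_t(p)=q_tg(p/q_t)$, so the new fluid price is $q_t\lambda$. Assumption 1 holds with parameters $(\eta/2,2L)$. In particular, the worst-case optimal regret is $\Theta(T^{1/3})$.

### 3.3. Main Idea of Proof

For Theorem 1, keeping a buffer of size $\sqrt{\ell_t}$ positive costs about $1/\ell_t$ per period in decision loss. Carrying it costs $|\mu_t|\sqrt{\ell_t}$. Our choice of $\ell_t$ makes both sums $O(\Gamma)$.

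Theorem 2 is harder because the hindsight optimum can itself lie $\Theta(\Gamma)$ below the fluid bound. A lower bound on (4) is therefore not enough. We split the regret over blocks of time, using the compensated coupling of Vera and Banerjee (2021) as in Ao et al. The first step finds many disjoint quiet blocks, each shortly before a price drop.

**Lemma 2.** There are at least $c\Gamma$ steep intervals $I=(s+2n,s+3n]$ with
$$s\ge0,\qquad n\ge(\ln T)^{3/2},\qquad \mu((s,s+2n])\le64n^{-1/2},$$
whose blocks $J=(s,s+n]$ are pairwise disjoint.

The second step shows that decisions which nearly agree with two price paths force those paths to be close.

**Lemma 3.** Let $(\ln T)^{3/2}\le n\le T$. Let $J'\subseteq[T]$ be an interval with $n/4\le|J'|\le n$, on which $|\lambda_t-\bar\lambda|\le65n^{-1/2}$ for some vector $\bar\lambda$. For each $K\ge1$ there is $R=R(K,m,\eta,L)\ge130$ such that the following holds on an event of probability $1-o(1)$, determined by the arrivals in $J'$.

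If $\nu$ is nonnegative and nonincreasing, $x_t\in[0,1]$, and
$$\sum_{t\in J'}(r_t-\nu_t\cdot a_t)^+\le T,\qquad\sum_{t\in J'}[\Delta_t(\nu_t,x_t)+\Delta_t(\lambda_t,x_t)]\le K,$$
then $|\nu_t-\bar\lambda|\le Rn^{-1/2}$ for some $t\in J'$.

Here $o(1)$ tends to zero as $T\to\infty$, uniformly over instances.

We then compare two arrival sequences that differ by the loss of a large multiple of $\sqrt n$ replenishments inside the block. The policy acts identically on both until they differ. If its regret on the block were small for both, Lemma 3 would keep both hindsight prices from rising much above the fluid price. But a budget is about to be exhausted, so the lost replenishments must raise a hindsight price. This contradiction gives constant regret per block.

## 4. A Cube-Root Law

### 4.1. The Exact Regret under Smooth Drift

**Assumption 2.** Let $m=1$ and $\mathcal D_t=\mathcal D(t/T)$ for a fixed family $(\mathcal D(\tau))_{\tau\in[0,1]}$. Let $\bar a(\tau,v)$ and $\sigma^2(\tau,v)$ be the mean and variance of $a\mathbb 1\{r>va\}$ under $\mathcal D(\tau)$. There are $0<v_0<v_1$ such that:

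- On $[0,1]\times[v_0,v_1]$, $\bar a$ is continuously differentiable, $h:=-\partial_v\bar a>0$, and $\sigma^2$ is continuous and positive.
- $\bar a(\tau,v_0)>0>\bar a(\tau,v_1)$ for all $\tau$.
- The bounds in Assumption 1(i) and (iii) hold for all $\tau$ and all $p\in[v_0,v_1]$.

This implies Assumption 1, with possibly different constants. Let $\lambda(\cdot)$ be the nonincreasing nonnegative function minimizing $\int_0^1\mathbb E_{\mathcal D(\tau)}(r-\lambda(\tau)a)^+d\tau$. We show in Appendix C that it is Lipschitz. Define

$$\mathcal I=\int_0^1\left(\frac{\sigma^4(\tau,\lambda(\tau))\,\lambda'(\tau)^2}{h(\tau,\lambda(\tau))}\right)^{1/3}d\tau.$$

Two universal constants appear. The first is $\omega=1.85575\ldots$, defined so that $-2^{1/3}\omega$ is the largest zero of the Airy function $\mathrm{Ai}$. The second is

$$\chi=\mathbb E\max_{x\in\mathbb R}\big(W(x)-x^2/2\big)=0.99619\ldots,$$

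where $W$ is a two-sided standard Brownian motion. Its numerical value is from Janson et al. (2010).

**Theorem 3.** Under Assumption 2, as $T\to\infty$,

$$f(\mathrm{DLP})-f(\mathrm{HO})=(\chi\mathcal I+o(1))T^{1/3},\qquad f(\mathrm{DLP})-f(\mathrm{DP})=(\omega\mathcal I+o(1))T^{1/3}.$$

Hence the optimal regret against either hindsight benchmark is $((\omega-\chi)\mathcal I+o(1))T^{1/3}$, with $\omega-\chi=0.8595\ldots$.

Whenever $\mathcal I>0$, perfect foresight recovers the same asymptotic share $1-\chi/\omega\approx46.3\%$ of the gap to the fluid bound.

### 4.2. Unknown Horizon

A policy is *horizon-free* if its decisions do not depend on $T$. Write $\mathrm{Reg}_T$ and $\mathrm{Gap}_T$ for its performance at horizon $T$.

**Theorem 4.** Let the arrivals be i.i.d. and satisfy Assumption 1, with any $m$. Some horizon-free policy has $\mathrm{Reg}_T\le CT^{1/3}$ for all $T$. Every horizon-free policy has $\max_{T'\le T}\mathrm{Reg}_{T'}\ge cT^{1/3}$ for all $T\ge T_0$.

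## 5. Conclusion

On regular instances, the regret under average budget constraints is governed by the decline of the fluid price. A constant price gives logarithmic regret, a steady decline gives cube-root regret, and the number of steep intervals covers every case in between.

We have assumed known distributions and have not optimized the constants in Theorems 1 and 2. For $m\ge2$, our lower bounds are against the fractional hindsight optimum. It remains open whether $O(\Gamma)$ is attainable from a few historical sample paths, and what the exact constant is for several constraints.

## References

- Ao, R., Chen, H., Simchi-Levi, D., Zhu, F. (2024). Online resource allocation with average budget constraints. arXiv:2402.11425.
- Ata, B., Barjesteh, N. (2023). An approximate analysis of dynamic pricing, outsourcing, and scheduling policies for a multiclass make-to-stock queue in the heavy traffic regime. *Oper. Res.* 71.
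- Bray, R. (2025). Logarithmic regret in multisecretary and online linear programs with continuous valuations. *Oper. Res.*
- Chatterjee, S., Guntuboyina, A., Sen, B. (2015). On risk bounds in isotonic and other shape restricted regression problems. *Ann. Statist.* 43.
- Chen, Y., Zhou, Y., Mo, B., Ying, J., Ruan, Y., Ye, Z. (2026). Online linear programming with replenishment. arXiv:2601.14629.
- Chiefari, E. F., Stradi, F. E., Marchesi, A. (2026). Online resource allocation with replenishable budgets. arXiv:2609.35384.
- Daniels, H. E., Skyrme, T. H. R. (1985). The maximum of a random walk whose mean path has a maximum. *Adv. Appl. Probab.* 17.
- Feng, Y., Jiang, J., Wang, Y. (2026). Non-stationary online resource allocation: Learning from a single sample. arXiv:2602.18114.
- Ferrari, P. L., Spohn, H. (2005). Constrained Brownian motion: Fluctuations away from circular and parabolic barriers. *Ann. Probab.* 33.
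- Groeneboom, P. (1985). Estimating a monotone density. *Proc. Berkeley Conf. in Honor of Neyman and Kiefer*, Vol. II.
- Janson, S., Louchard, G., Martin-Löf, A. (2010). The maximum of Brownian motion with parabolic drift. *Electron. J. Probab.* 15.
- Kanoria, Y., Qian, P. (2024). Blind dynamic resource allocation in closed networks via mirror backpressure. *Management Sci.* 70.
- Kim, J., Randhawa, R. S. (2018). The value of dynamic pricing in large queueing systems. *Oper. Res.* 66.
- Li, X., Ye, Y. (2022). Online linear programming: Dual convergence, new algorithms, and regret bounds. *Oper. Res.* 70.
- Lueker, G. S. (1998). Average-case analysis of off-line and on-line knapsack problems. *J. Algorithms* 29.
- Varma, S. M., Bumpensanti, P., Maguluri, S. T., Wang, H. (2023). Dynamic pricing and matching for two-sided queues. *Oper. Res.* 71.
- Vera, A., Arlotto, A., Gurvich, I., Levin, E. (2024). Dynamic resource allocation: The geometry and robustness of constant regret. *Math. Oper. Res.*
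- Vera, A., Banerjee, S. (2021). The Bayesian prophet: A low-regret framework for online decision making. *Management Sci.* 67.
- Xu, H., Shen, O., Glynn, P., Ye, Y., Jaillet, P. (2026). A single-sample polylogarithmic regret bound for nonstationary online linear programming. arXiv:2603.14673.
- Zhang, C.-H. (2002). Risk bounds in isotonic regression. *Ann. Statist.* 30.

## Appendix A. Proof of Results in Section 2

### A.1. Proof of Proposition 1

For $v>0$ define

$$S_k(v)=\sum_{t\le k}a_t\mathbb 1\{r_t>va_t\},\qquad0\le k\le T.\tag{5}$$

Each summand is nonincreasing in $v$. Let $\bar v=L+\eta$. Convexity and (iv) give $\bar a_t(\bar v)\le\bar a_t(\lambda_t)-\eta^2$, so $\mathbb ES_k(\bar v)\le-\eta^2k$ by (2). Let $k_0$ be the last $k$ with $S_k(\bar v)\ge0$. Hoeffding's inequality gives $\mathbb Ek_0\le C$.

Take an optimal solution $x$ of $\mathrm{HO}_L$ with $x_t=1$ whenever $a_t\le0$, and an optimal dual price path $\nu$. If $k$ is the last period with $\nu_k>\bar v$, complementary slackness gives $0=\sum_{t\le k}a_tx_t\le S_k(\bar v)$. Hence $\nu_t\le\bar v$ for $t>k_0$.

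Round the fractional $x_t$ in time order. Round up exactly when doing so keeps $w_t=\sum_{k\le t}a_k(x_k-X_k)$ nonnegative. Then $w_t\in[0,1)$, so $X$ is feasible. Every fractional $x_t$ has $r_t=\nu_ta_t$. The lost reward is thus at most
$$k_0+\sum_{t>k_0}\nu_t(w_t-w_{t-1})\le k_0+\bar v.\qquad\blacksquare$$

### A.2. Proof of Proposition 2

Every dyadic interval that contains $T$ and has length at least $\eta^{-2}$ is steep. This gives the lower bound.

Put $d=|\lambda_1-\lambda_T|$. Then $\Gamma_j\le1+\min\{2^{N-j},d2^{j/2}\}$, and summing gives the upper bound. If $\lambda$ is affine and $d>0$, every dyadic subinterval of $[T-1]$ of length at least $(T/d)^{2/3}$ is steep, which gives tightness. With $k$ values, $\Gamma_j\le\min\{k,2^{N-j}\}$. $\blacksquare$

## Appendix B. Proof of Results in Section 3

We use a standard excursion bound.

**Lemma 4.** Let $Y_t$ be adapted, with $Y_0\le0$ and $|Y_t-Y_{t-1}|\le K$. Suppose its conditional drift is at most $-\epsilon$ whenever $Y_{t-1}>0$. Then $\mathbb P(\max_{t\le T}Y_t\ge K+x)\le Te^{-2\epsilon x/K^2}$ for $x\ge0$.

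### B.1. Proof of Theorem 1

We analyze Algorithm 1 without line 3 and show that it satisfies (1) with probability at least $1-1/T$. Restoring line 3 then costs at most $1$. Steps 1–3 use only $\ell_t\ge M^2$ and $|\ell_t-\ell_{t-1}|\le1$.

**Step 1: Warm-up.** For $t\le t_0$, the budget increments are independent with means at least $\theta_t(b_t-b_{t-1})+\delta\mathbf 1$. We have $0\le b_s\le s\mathbf 1$ and $0\le\theta_{s+1}-\theta_s\le\delta/(4s)$. Summation by parts therefore gives
$$\mathbb EB_t\ge\theta_tb_t+\tfrac34\delta t\mathbf 1.$$

By Hoeffding's inequality, $B_t\ge\theta_tb_t+\frac12\delta t\mathbf 1$ for all $M\le t\le t_0$, except with probability $mTe^{-\delta^2M/32}\le1/(2T)$. Up to period $M$ only replenishments are accepted. On this event the warm-up is feasible, and since $\theta_{t_0}=1$,
$$B_{t_0}-b_{t_0}\ge2M\mathbf 1.$$

**Step 2: Feasibility.** Fix a coordinate and drop its index. The increments of $Z$ lie in $[-2,2]$ and have conditional mean $u_t\in[-\delta,\delta]$. When $Z_{t-1}<0$, we have $u_t=\delta$. By Lemma 4, all coordinates of $Z$ stay above $-2M$, except with probability $1/(2T)$. Together with Step 1 and $b_t\ge0$, this proves feasibility.

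**Step 3: Moments.** Consider $Y_t=Z_t-\delta\ell_{t+1}/18$. Its increments are bounded by $3$. When $Y_{t-1}>0$, its drift is at most
$$\frac{162}{\delta M^2}-\frac\delta2+\frac\delta{18}\le-\frac\delta4.$$
By Lemma 4, $\mathbb P(9Z_{t-1}>\delta\ell_t)\le Te^{-cM^2}\le T^{-3}$. Outside this event, the cap $\delta$ in the definition of $u_t$ is inactive.

Now $(Z_t^+)^2\le(Z_{t-1}^+)^2+2Z_{t-1}^+(Z_t-Z_{t-1})+4$, and $|Z_t|\le2T$. Hence
$$\mathbb E(Z_t^+)^2\le(1-18/\ell_t)\,\mathbb E(Z_{t-1}^+)^2+23.$$
Since $\ell_{t-1}\le\ell_t+1$, induction gives $\mathbb E(Z_t^+)^2\le2\ell_t$.

Next let $w(z)=1/\max\{z,9/\delta\}$ and $F(z)=-\int_0^zw$. On $[z-2,z+2]$ we have $F''\le4w(z)^2$ almost everywhere. Also $w(z)z^+\le1$. Conditionally on the past, with $w=w(Z_{t-1})$,
$$\mathbb E[F(Z_t)-F(Z_{t-1})]\le-wu_t+8w^2\le-w^2+9/\ell_t.$$
As $F(Z_{t_0})=0$ and $F(Z_T)\ge-1-\ln(2T)$, we get $\sum_t\mathbb Ew(Z_{t-1})^2\le C(\ln T+\sum_t1/\ell_t)$.

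Finally, $u_t^2\le81w(Z_{t-1})^2+81(Z_{t-1}^+/\ell_t)^2$. Apply Lemma 1(a), and charge $O(1)$ to each warm-up period. This gives

$$\sum_t\mathbb E\Delta_t(\lambda_t,X_t)\le C\Big(\ln T+\sum_t\frac1{\ell_t}\Big),\qquad\mathbb E(B_t-b_t)\le\big(2t_0+\sqrt{2\ell_t}\big)\mathbf 1.\tag{6}$$

**Step 4: Counting.** Let $\ell_t^\circ$ be the inner minimum in the definition of $\ell_t$. The root interval is steep, so $1\le\ell_t^\circ\le2^N$. If $\ell_t^\circ\le2^j$, then $t$ is within distance $2^j$ of a steep interval of length $2^j$. Hence
$$\sum_t1/\ell_t\le\sum_j2^{1-j}\cdot3\cdot2^j\Gamma_j=6\Gamma.$$

Every period is a steep singleton or lies in a maximal non-steep dyadic interval. There are at most $2\Gamma$ intervals $I$ of the second kind. On each, $\ell_t^\circ\le2|I|$ and $\mu(I)<|I|^{-1/2}$. Therefore
$$\sum_t|\mu_t|\sqrt{\ell_t}\le LM+L+2\sqrt2\,\Gamma.$$
Combining (2), (4), (6) and $\Gamma\ge c\ln T$ proves the theorem. $\blacksquare$

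### B.2. Proof of Theorem 2

Let $C_0$ be the constant in Theorem 1. If $\mathrm{Gap}(\pi)>2C_0\Gamma$, then $\mathrm{Reg}(\pi)\ge f(\mathrm{MSB})-f(\pi)\ge C_0\Gamma$. So assume $\mathrm{Gap}(\pi)\le2C_0\Gamma$.

**Step 1: Blocks where the policy is close to the fluid solution.** Take an interval $I=(s+2n,s+3n]$ from Lemma 2, with block $J=(s,s+n]$. Put $\bar\lambda=\lambda_{s+1}$ and $s_1=s+n/4$.

Consider the shortest initial segment of $I$ with $\mu$-mass at least $n^{-1/2}$. Some coordinate $i$ carries at least a $1/m$ share of that mass. Choose $t^*$ in the segment with $\mu_{t^*,i}>0$. Writing $\mu_i(I)=\sum_{t\in I}\mu_{t,i}$, we have

$$b_{t^*,i}=0,\qquad\sqrt n\,\mu_i(I)\ge1/m,\qquad|\lambda_t-\bar\lambda|\le65n^{-1/2}\ \text{ for }s<t\le t^*.\tag{7}$$

Let $\varepsilon_t=\mathbb E\Delta_t(\lambda_t,X_t)$, extended by zero outside $[T]$, and let $y_t=B_t-b_t$. An increment of $y$ is the sum of $a_t(X_t^*-X_t)$ and $\bar a_t(\lambda_t)-a_tX_t^*$. The latter terms are independent and centered. By Lemma 1(b), for $t\in I\cap[T]$,
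$$\mathbb E|y_{t,i}-y_{s_1,i}|\le\sqrt n\big(2+2\sqrt L\,U(I)\big),\qquad U(I):=n^{-1/2}\sum_{s<k\le s+3n}\sqrt{\varepsilon_k}.$$

Whenever $\mu_{t,i}>0$, we have $y_{t,i}=B_{t,i}\ge0$. Averaging over $t\in I$ with weights $\mu_{t,i}$ gives
$$n^{-1/2}\,\mathbb E|y_{s_1,i}|\le2+2\sqrt L\,U(I)+H(I),\qquad H(I):=\frac{\sum_{t\in I}\mu_{t,i}\mathbb EB_{t,i}}{\sqrt n\,\mu_i(I)}.$$

We sum these quantities over the selected intervals.

- Let $\mathcal M$ be the uncentered Hardy–Littlewood maximal operator, which is bounded on $\ell^2(\mathbb Z)$. Then $U(I)^2\le9\sum_{t\in J}(\mathcal M\sqrt\varepsilon)(t)^2$. The blocks are disjoint, so $\sum_IU(I)^2\le C\sum_t\varepsilon_t$.
- Fix $t$ and $i$. The selected intervals that contain $t$ and have coordinate $i$ are nested. Along them, $\sqrt n\,\mu_i(I)$ starts at $1/m$ or more and grows by a factor of at least $\sqrt2$ each time. So $\sum_IH(I)\le4m\sum_t\mu_t\cdot\mathbb EB_t$.

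By (4) and Markov's inequality, at least $c\Gamma$ of the blocks satisfy

$$\sum_{t\in J}\varepsilon_t\le C_1,\qquad\mathbb E|y_{s_1,i}|\le C_1\sqrt n.\tag{8}$$

**Step 2: The regret of a block.** Let $V_t(B)$ be the fractional hindsight value of the periods after $t$, starting from budget $B\ge0$. By linear programming duality,
$$V_t(B)=\min_\nu\Big\{\nu_{t+1}\cdot B+\sum_{k>t}(r_k-\nu_k\cdot a_k)^+\Big\},\tag{9}$$
where the minimum over price paths is attained.

The terms $V_{t-1}(B_{t-1})-r_tX_t-V_t(B_t)$ are nonnegative, and their expectations sum to $\mathrm{Reg}(\pi)$. Their sum over $J$ is
$$\Lambda=V_s(B_s)-\sum_{t\in J}r_tX_t-V_{s+n}(B_{s+n}).$$
It suffices to prove $\mathbb P(\Lambda>1)\ge c$ for each block satisfying (8).

Let $\nu$ attain $V_s(B_s)$ in (9). Let $\tilde x$ follow $\pi$ on $J$ and an optimal hindsight solution afterwards, with budget path $\tilde B$. By (3),

$$\Lambda=\sum_{t>s}\big[\Delta_t(\nu_t,\tilde x_t)+(\nu_t-\nu_{t+1})\cdot\tilde B_t\big].\tag{10}$$

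All terms are nonnegative. Let $\Psi$ be the objective in (9) for $V_{s_1}(B_{s_1})$. Applying (3) from $s_1$ shows that $\Psi(\nu)$ exceeds the reward of $\tilde x$ after $s_1$ by at most $\Lambda$. Thus

$$\Psi(\nu)\le\min\Psi+\Lambda.\tag{11}$$

Also $\sum_{t>s}(r_t-\nu_t\cdot a_t)^+\le V_s(B_s)\le T$, as Lemma 3 requires.

**Step 3: A second arrival sequence.** Split $J$ into $J_1=(s,s_1]$, $J_2=(s_1,s+n/2]$ and $J_3=(s+n/2,s+n]$. Let $D$ be a constant chosen below.

Independently with probability $Dn^{-1/2}$, replace each replenishment in $J_2$ by a fresh draw from $\mathcal D_t$ conditioned on $\zeta_t\le-c_0\eta$. Let $S$ be the set of replaced periods. Run $\pi$ on the new sequence with the same internal randomness, and mark the resulting quantities with primes. The two runs agree through period $s_1$.

By Lemma 1(c), the likelihood ratio of a modified period has mean one and differs from one by at most $CDn^{-1/2}$. The likelihood ratio of the whole sequence therefore has second moment at most $e^{CD^2}$. By Cauchy–Schwarz,

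$$\mathbb P(\Lambda'>1)^2\le e^{CD^2}\,\mathbb P(\Lambda>1).\tag{12}$$

Let $Y_t=B_{s_1}-\sum_{s_1<k\le t}a_kX_k^*$. By (7) and (8), $\mathbb E|Y_{t^*,i}|\le(C_1+2)\sqrt n$. Choose $K=10(C_1+2)$, take $R$ from Lemma 3, and put
$$\rho=Rn^{-1/2},\qquad\xi=3\rho/\eta.$$
Call $t\in(s_1,t^*]$ *marginal* if $|\zeta_t|\le\xi+4\rho$. By (iii), the expected number of marginal periods is at most $C_2\sqrt n/10$, for a constant $C_2$ independent of $D$.

Let $\mathcal E$ be the event that all of the following hold:

1. $\sum_{t\in J}\Delta_t(\lambda_t,X_t)\le K-1$.
2. $Y_{t^*,i}\le K\sqrt n$.
3. At most $C_2\sqrt n$ periods are marginal.
4. The events of Lemma 3 occur for $J_1$ and $J_3$.
5. $|S|\ge\eta D\sqrt n/8$.

Each of the first three fails with probability at most $1/10$, by Markov's inequality. The last two fail with probability $o(1)$. Hence $\mathbb P(\mathcal E)\ge1/2$.

**Step 4: On $\mathcal E$, we have $\max\{\Lambda,\Lambda'\}>1$.** Suppose instead that $\Lambda,\Lambda'\le1$. By (10), Lemma 3 applies to $\nu$ on $J_1$ and $J_3$. It also applies to $\nu'$ on $J_1$, where the two runs coincide. By monotonicity, there is $t_3\in J_3$ such that

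$$|(\nu_t-\bar\lambda)^+|\le\rho\ \text{ and }\ |(\nu_t'-\bar\lambda)^+|\le\rho\quad(t>s_1),\qquad|(\nu_t-\bar\lambda)^-|\le\rho\quad(t\le t_3).\tag{13}$$

We first find a nearly exhausted budget. Let $\bar t$ be the last period in $[t_3,t^*]$ with $|\nu_{t_3}-\nu_{\bar t}|\le\rho$. By (7) and (13), $|\nu_t-\lambda_t|\le4\rho$ on $(s_1,\bar t]$. We claim that there are $\hat t\in[t_3,\bar t]$ and a coordinate $j$ with

$$Y_{\hat t,j}\le(K+C_2+2)\sqrt n.\tag{14}$$

If $\bar t=t^*$, take $(\hat t,j)=(t^*,i)$. Otherwise $\sum_{t=t_3}^{\bar t}|\nu_t-\nu_{t+1}|>\rho$, so (10) provides $\hat t$ and $j$ with $\tilde B_{\hat t,j}\le1/\rho$. In non-marginal periods of $(s_1,\hat t]$, we have $\Delta_t(\nu_t,\tilde x_t)\ge\xi|\tilde x_t-X_t^*|$. Hence $|Y_{\hat t,j}-\tilde B_{\hat t,j}|\le C_2\sqrt n+1/\xi$, which proves (14).

Now raise the price of that budget. The sequence $\hat\nu_t=\nu_t+\xi\mathbf e_j\mathbb 1\{t\le\hat t\}$ is a price path. Its threshold decisions agree with $X^*$ in non-marginal periods of $(s_1,\hat t]$. By convexity and (14),

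$$\Psi(\hat\nu)-\Psi(\nu)\le\xi\Big(B_{s_1,j}-\sum_{s_1<t\le\hat t}a_{t,j}\mathbb 1\{r_t>\hat\nu_t\cdot a_t\}\Big)\le\xi\big(Y_{\hat t,j}+C_2\sqrt n\big)\le C_3,$$

where $C_3$ is independent of $D$. Put $\Phi=\Psi'-\Psi$. Using (11) for both sequences,

$$\Phi(\nu')-\Phi(\hat\nu)=[\Psi'(\nu')-\Psi'(\hat\nu)]+[\Psi(\hat\nu)-\Psi(\nu')]\le C_3+2.\tag{15}$$

On the other hand, the requests removed in $S$ are replenishments, so for every price path $p$,
$$\Phi(p)=\sum_{t\in S}\big[(r_t'-p_t\cdot a_t')^+-r_t+p_t\cdot a_t\big].$$
The positive parts vanish at $p=\hat\nu$, because $\xi+4\rho\le c_0\eta$ for large $T$. For $t\in S$ we have $\eta\mathbf 1\le-a_t\le\mathbf 1$, and (13) gives $|(\nu_t-\nu_t')^-|\le2\rho$. Therefore
$$\Phi(\nu')-\Phi(\hat\nu)\ge\sum_{t\in S}(\nu_t+\xi\mathbf e_j-\nu_t')\cdot(-a_t)\ge|S|(\xi\eta-2\rho)\ge\eta DR/8.$$
Choosing $D>8(C_3+2)/(\eta R)$ contradicts (15).

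It follows that $\mathbb P(\Lambda>1)+\mathbb P(\Lambda'>1)\ge1/2$. By (12), $\mathbb P(\Lambda>1)\ge c$. $\blacksquare$

## Appendix C. Proof of Results in Section 4

### C.1. Proof of Theorem 3

**Step 1: The limiting price.** Let $\beta(\tau)\in(v_0,v_1)$ solve $\bar a(\tau,\beta(\tau))=0$. It is continuously differentiable. By truncation and Helly's selection theorem, the minimizer $\lambda(\cdot)$ exists and takes values in $[\min\beta,\max\beta]$. Define it at the endpoints by one-sided limits, and put $b(\tau)=-\int_0^\tau\bar a(x,\lambda(x))\,dx$.

Perturbing $\lambda$ by $\epsilon\mathbb 1_{[0,\tau]}$ gives $b\ge0$. Scaling it by $1\pm\epsilon$ gives $\lambda(1)b(1)+\int b\,|d\lambda|=0$. Hence $b(1)=0$, and $\lambda$ is locally constant where $b>0$.

At an interior zero of $b$, the one-sided derivatives of $b$ give $\lambda(\tau-)\le\beta(\tau)\le\lambda(\tau+)$. By monotonicity all three are equal. So on any interval, $\lambda$ is Lipschitz with the Lipschitz constant of $\beta$ on that interval.

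Let $U$ be the interior of $\{b=0,\ \beta'<0\}$, and let $\gamma=|\beta'|\mathbb 1_U$. On a component of $\{\beta'\ne0\}$, the function $\beta$ is injective. The zeros of $b$ there form an interval, since $\beta$ would take equal values at the two ends of a gap. This interval has at most one point if $\beta'>0$. Consequently, outside a countable set, $\gamma$ is continuous and $\lambda'=-\gamma$. In particular, $\gamma$ is Riemann integrable.

For the rest of this proof, set $\lambda_t=\lambda(t/T)$ and define $\mu_t$, $b_t$ and $X_t^*$ from this path. Then $b_t=Tb(t/T)+O(1)$, so

$$b_t\ge-C\ \text{ always},\qquad|b_t|\le C\ \text{ if }\mu_t>0.\tag{16}$$

Let $G=\sum_tg_t(\lambda_t)$. The exact fluid price $\nu$ lies in $[v_0,v_1]$, so convexity gives
$$G\ge f(\mathrm{DLP})\ge G+\sum_t(\nu_t-\nu_{t+1}-\mu_t)b_t\ge G-C.$$
We may thus replace $f(\mathrm{DLP})$ by $G$. Identity (4) holds for $G-f(\pi)$.

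**Step 2: The hindsight value.** For $p\ge0$ we have $(r-pa)^+=r-\int_0^pa\mathbb 1\{r>va\}\,dv$. So, with $S_k$ from (5), every price path satisfies
$$\sum_t(r_t-\nu_ta_t)^+=\sum_tr_t-\int_0^\infty S_{\#\{t:\nu_t>v\}}(v)\,dv.$$

The increments of $S_k(v)$ are nonincreasing in $v$. Hence the smallest maximizer of $k\mapsto S_k(v)$ is nonincreasing in $v$. It is zero for large $v$, so it defines a price path, and that path is dual optimal. With $k(v)=\#\{t:\lambda_t>v\}$, we obtain

$$G-f(\mathrm{HO}_L)=\int_0^\infty e(v)\,dv,\qquad e(v)=\mathbb E\big[\max_kS_k(v)-S_{k(v)}(v)\big].$$

*Large levels.* Let $k_0$ be the last $k$ with $S_k(v_1)\ge0$. For $v>v_1$ we have $k(v)=0$, and the maximum is attained by time $k_0$. Since $\int_0^\infty a^+\mathbb 1\{r>va\}\,dv\le1$, these levels contribute at most $\mathbb Ek_0\le C$.

*Uniform integrability.* For $0<v\le v_1$, (16) and $h>0$ give

$$\mathbb E[S_k(v)-S_{k(v)}(v)]\le C-c\sum_{t\text{ between }k\text{ and }k(v)}|\lambda_t-v|.\tag{17}$$

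For independent summands in $[-1,1]$, the centered partial sums ever exceed the line $x+\epsilon j$ with probability at most $e^{-2\epsilon x}$. This follows from Hoeffding's lemma and the maximal inequality.

Suppose at most $n\ge1$ periods have $|\lambda_t-v|\le n^{-1/2}$. Applying this bound on each side of $k(v)$, with (17), yields

$$\mathbb P\big(\max_kS_k(v)-S_{k(v)}(v)>C\sqrt n+x\big)\le2e^{-cx/\sqrt n}.\tag{18}$$

Thus $e(v)\le C\sqrt n$. By Markov's inequality, the supposition fails on a set of levels of measure at most $2Tn^{-3/2}$. So $\{v\le v_1:e(v)>xT^{1/3}\}$ has measure $O(x^{-3})$. The functions $T^{-1/3}e$ are therefore uniformly integrable on $(0,v_1]$.

*Pointwise limits.* If $v\notin[\lambda(1),\lambda(0)]$, then (18) holds with $n$ independent of $T$, and $T^{-1/3}e(v)\to0$. Almost every other level is $v=\lambda(\tau)$ with $\tau\in U$, because $\lambda$ is Lipschitz and $\lambda'=0$ almost everywhere off $U$.

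Fix such a level, and let constants depend on it. Evaluate $\sigma,h,\gamma$ there. Then $k(v)=\tau T+O(1)$, $\bar a(\tau,v)=0$ and $\partial_\tau\bar a(\tau,v)=-h\gamma$. The functional central limit theorem for bounded triangular arrays gives, on compact sets of $x$,
$$T^{-1/3}\big(S_{k(v)+\lfloor xT^{2/3}\rfloor}(v)-S_{k(v)}(v)\big)\Rightarrow\sigma W(x)-h\gamma x^2/2.$$

By monotonicity, $|\lambda(\tau')-v|\ge c|\tau'-\tau|$ for all $\tau'$. By (17), the rescaled mean is at most $o(1)-cx^2$. The line-crossing bound then shows that the process reaches zero on $|x|\ge K$ with probability at most $2e^{-cK^3}$, for $K\ge1$ and large $T$. Also (18) holds with $n=CT^{2/3}$, so the rescaled maxima are uniformly integrable. Brownian scaling now gives
$$T^{-1/3}e(v)\to\chi\,\big(\sigma^4/(h\gamma)\big)^{1/3}.$$

Integrating with $|dv|=\gamma\,d\tau$ gives $\chi\mathcal I$. Proposition 1 replaces $\mathrm{HO}_L$ by HO.

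**Step 3: The Airy potential.** Let $\psi(y)=\mathrm{Ai}(2^{1/3}(y-\omega))$. Then $\psi(0)=0$, $\psi>0$ on $(0,\infty)$, and $\psi''=2(y-\omega)\psi$. So $\varphi=-\ln\psi$ satisfies
$$\tfrac12\varphi''-\tfrac12\varphi'^2+y=\omega.$$
For positive numbers $\sigma,h,\gamma$, define
$$F(z)=\frac{\sigma^2}h\,\varphi(z/z_1),\qquad z_1=\Big(\frac{\sigma^4T}{h\gamma}\Big)^{1/3}.$$
Then

$$\frac{\sigma^2}2F''(z)-\frac h2F'(z)^2+\frac{\gamma z}T=\omega\Big(\frac{\sigma^4\gamma^2}h\Big)^{1/3}T^{-2/3}.\tag{19}$$

We also need a one-period identity. In one-period statements below, expectations are conditional on the past. Let $d=o(1)$ be determined by the past, and put $p=\lambda_t-d$. For any online decision $X_t$,

$$\begin{aligned}\mathbb E\big[\Delta_t(\lambda_t,X_t)+d\,(\bar a_t(\lambda_t)-a_tX_t)\big]&=\mathbb E\Delta_t(p,X_t)-\big[g_t(p)-g_t(\lambda_t)-d\,\bar a_t(\lambda_t)\big]\\&=\mathbb E\Delta_t(p,X_t)-\tfrac12\big(h(t/T,\lambda_t)+o(1)\big)d^2.\end{aligned}\tag{20}$$

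**Step 4: Every policy loses at least $(\omega\mathcal I-o(1))T^{1/3}$.** Fix a small $\epsilon>0$, and let $\varphi_\epsilon(y)=-\ln(\psi(y+\epsilon)+\epsilon')$ with $\epsilon'>0$. This function and its first three derivatives are bounded on $[0,\infty)$. For small enough $\epsilon'$,
$$\tfrac12\varphi_\epsilon''-\tfrac12\varphi_\epsilon'^2+y=y-(y+\epsilon-\omega)\frac{\psi(y+\epsilon)}{\psi(y+\epsilon)+\epsilon'}\ge\omega-2\epsilon.$$
The inequality is immediate when $y+\epsilon\ge\omega$. On the remaining compact range, the fraction tends to one uniformly as $\epsilon'\to0$.

Take a finite union of closed intervals in $U$ and cut it into short pieces. On each piece, freeze $\sigma$ and $h$ at one point of the price path, and let $\gamma$ be its minimum over the piece. Define $F$ from $\varphi_\epsilon$ with these values. Then $F^{(k)}=O(T^{-k/3})$ for $0\le k\le3$.

Consider a period with $[t/T,(t+1)/T]$ inside the piece. Here $\bar a_t(\lambda_t)=0$ and $\mu_t\ge\gamma/T$. Let $z=B_{t-1}$, $d=F'(z)$ and $A=\mathbb E\Delta_t(\lambda_t-d,X_t)$. Lemma 1(b) and (iii) give
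$$\big|\mathbb Ea_t^2X_t^2-\sigma^2(t/T,\lambda_t)\big|\le2\,\mathbb E|X_t-X_t^*|\le C(\sqrt A+T^{-1/3}).$$

Expand $F(B_t)$ to second order around $z$, which is valid because both budgets are nonnegative. Apply (20) and $A-CT^{-2/3}\sqrt A\ge-CT^{-4/3}$. For short enough pieces and large $T$,

$$\begin{aligned}\mathbb E\big[\Delta_t(\lambda_t,X_t)+\mu_tB_t+F(B_t)-F(z)\big]&\ge\frac{\sigma^2}2F''(z)-\frac h2F'(z)^2+\frac{\gamma z}T-\epsilon T^{-2/3}\\&\ge\Big[(\omega-2\epsilon)\Big(\frac{\sigma^4\gamma^2}h\Big)^{1/3}-\epsilon\Big]T^{-2/3}.\end{aligned}$$

Sum over the periods of each piece. The $F$ terms telescope to $O(1)$, and the omitted terms of (4) are nonnegative. Let $T\to\infty$, refine the pieces, exhaust $U$, and let $\epsilon\to0$. This gives
$$\liminf_{T\to\infty}T^{-1/3}\big(G-f(\mathrm{DP})\big)\ge\omega\mathcal I.$$

**Step 5: A policy attaining this loss.** We use these standard properties of the Airy function:

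- $\varphi'(y)\sim-1/y$ as $y\to0$, and $\varphi'(y)\sim\sqrt{2y}$ as $y\to\infty$.
- By the Hadamard product, $\varphi''(y)=\sum_k(y+y_k)^{-2}$, where the points $-y_k\le0$ are the zeros of $\psi$. So $\varphi''$ is positive and decreasing, and $y^2\varphi''(y)$ is increasing.

Fix $\epsilon>0$. Since $\gamma$ is Riemann integrable, we can partition $[0,1]$ into finitely many pieces and choose positive constants $\bar\sigma>\sup\sigma$, $\underline h<\inf h$ and $\bar\gamma>\sup\gamma$ on each, so that
$$\int_0^1(\bar\sigma^4\bar\gamma^2/\underline h)^{1/3}\,d\tau\le\mathcal I+\epsilon.$$
On each piece, define $F$ from $\varphi$ and these constants for $z\ge z_0:=T^{1/6}$. Extend it below $z_0$ by its tangent line.

Let $t_1=\lceil T^{0.3}\rceil$ and $t_2=T-\lceil\sqrt T\rceil$. For $t\ge t_1$, put $Z_t=(B_t-b_t)-(B_{t_1}-b_{t_1})$. The policy has three phases:

1. Up to $t_1$, accept exactly the requests with $a_t\le0$.
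2. For $t_1<t\le t_2$, use the price $\lambda_t-F'(Z_{t-1})$, projected onto $[v_0,v_1]$.
3. After $t_2$, use the price in $[v_0,v_1]$ that makes the drift of $Z$ closest to $-Z_{t_2}/(T-t_2)$.

We add line 3 of Algorithm 1 and again analyze the process without it. Call an event *overwhelming* if it fails with probability smaller than every power of $1/T$. All quantities below are polynomially bounded, so such failures contribute $o(1)$.

In phase 1, $B_t-b_t$ has drift at least $\bar a_t(\lambda_t)-\bar a_t(v_1)\ge c$. So $B_{t_1}-b_{t_1}\ge cT^{0.3}$ overwhelmingly.

In phase 2, the drift of $Z$ is at least $c/z_0$ when $Z<0$, and at most $-cT^{-1/3}$ when $Z>CT^{1/3}$. By Lemma 4, overwhelmingly,

$$-z_0\ln^2T\le Z_t\le T^{1/3}\ln^2T\qquad(t_1\le t\le t_2).\tag{21}$$

In phase 3, given (21), the target drift is attained exactly. By Hoeffding's inequality, $Z$ then overwhelmingly stays within $T^{1/4}\ln T$ of the line from $Z_{t_2}$ to zero. Together with (16), these bounds show that (1) holds overwhelmingly.

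We now evaluate (4). Phase 1, the reserve it creates, the terms $\mu_tb_t$ and the final term $\mu_T\mathbb EB_T$ cost $O(T^{0.3})$. The rest of phase 3 costs $O(T^{1/6}\ln^4T)$.

For phase 2, let $z=Z_{t-1}$ lie in the range (21), and put $\hat z=\max\{z,z_0\}$. Then $F'(z)=F'(\hat z)=o(1)$, so the projection is inactive. Also $|F(z)|\le C\ln^3T$. The properties of $\varphi''$ give $0\le F''\le(1+o(1))F''(\hat z)$ on $[z-2,z+2]$, with the right derivative used at $z_0$. The increment of $Z$ has second moment $\sigma^2(t/T,\lambda_t)+o(1)$.

Except in the boundedly many periods that straddle two pieces, $\mu_t\le\bar\gamma/T$. So (20) and (19) give

$$\begin{aligned}\mathbb E\big[\Delta_t(\lambda_t,X_t)+\mu_tZ_t+F(Z_t)-F(z)\big]&\le\frac{\bar\sigma^2}2F''(\hat z)-\frac{\underline h}2F'(\hat z)^2+\frac{\bar\gamma(\hat z+2)}T\\&=\omega\Big(\frac{\bar\sigma^4\bar\gamma^2}{\underline h}\Big)^{1/3}T^{-2/3}+O(1/T).\end{aligned}$$

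The $F$ terms telescope to $O(\ln^3T)$ on each piece, and each straddling period costs $O(1)$. Hence $\limsup T^{-1/3}(G-f(\mathrm{DP}))\le\omega(\mathcal I+\epsilon)$. Let $\epsilon\to0$. $\blacksquare$

### C.2. Proof of Theorem 4

The fluid price is the same constant vector $\lambda$ at every horizon, and $\lambda\cdot b_t=0$.

**Upper bound.** Split time into epochs of lengths $n=1,2,4,\dots$, and ignore any budget left from earlier epochs. Reject everything in epochs shorter than a sufficiently large constant. In the others, run Algorithm 1 with horizon $n$ and $\ell_t\equiv n^{2/3}$. By (3) and (6), the gap accumulated from the start of an epoch to any period in it is at most $Cn^{1/3}$. Summing over epochs gives $CT^{1/3}$.

**Lower bound.** Let $q_t=1-t/(2T)$ for $t\le T$, and $q_{T+1}=0$. Use the given policy's decisions on the instance with rewards $q_tr_t$. As noted in Section 3.2, this instance is regular and has fluid price $q_t\lambda$. The policy's gap on it is
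$$\sum_{T'\le T}(q_{T'}-q_{T'+1})\,\mathrm{Gap}_{T'}.$$
By Theorem 2 and Proposition 2, this is at least $cT^{1/3}$. The weights sum to at most one, so $\mathrm{Gap}_{T'}\ge cT^{1/3}$ for some $T'\le T$. In the i.i.d. instance, Theorem 1 gives $\mathrm{Gap}_{T'}-\mathrm{Reg}_{T'}\le C\ln T$. $\blacksquare$

## Appendix D. Proof of Lemmas

### D.1. Proof of Lemma 1

(a) On $|d|\le\eta$, the function
$$d\mapsto g_t(\lambda_t+d)-g_t(\lambda_t)+d\cdot(\bar a_t(\lambda_t)-u)$$
vanishes at zero and is at least $\eta|d|^2-|u||d|$. Its minimizers therefore satisfy $|d|\le|u|/\eta<\eta$. Take the one of least Euclidean norm, and set $p_t(u)=\lambda_t+d$. The first-order condition is the required identity. Moreover,
$$\mathbb E\Delta_t(\lambda_t,X_t)=\mathbb E[(\zeta_t-d\cdot a_t)(X_t^*-X_t)]+d\cdot u\le d\cdot u\le|u|^2/\eta.$$

(b) Split according to whether $|r_t-p\cdot a_t|\le x$. The left side is at most $Lx+\mathbb E\Delta_t(p,X)/x$. Optimize over $x$.

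(c) Suppose first that $|d|\le\eta$. Condition (iv) says $\mathbb E\Delta_t(\lambda_t+d,X_t^*)\ge\eta|d|^2$. This loss is at most $|d|$, and almost surely vanishes unless the two signs are opposite. So they are opposite with probability at least $\eta|d|$. By (iii), requiring both absolute values to be at least $c_0|d|$ removes probability at most $2Lc_0|d|$. This leaves at least $c_0|d|$.

If $|d|>\eta$, write $d=\kappa d'$ with $|d'|=\eta$ and $\kappa>1$. The event for $d'$ works for $d$, because
$$\zeta_t-d\cdot a_t=\kappa(\zeta_t-d'\cdot a_t)-(\kappa-1)\zeta_t.$$

Finally take $d=-\epsilon\lambda_t$ with $\epsilon=\eta/|\lambda_t|\le1$. Then $\zeta_t-d\cdot a_t=(1-\epsilon)\zeta_t+\epsilon r_t$. As $r_t\ge0$, opposite signs force $\zeta_t<0$. $\blacksquare$

### D.2. Proof of Lemma 2

Call a dyadic interval *very steep* if $\mu(I)\ge32|I|^{-1/2}$. Call a steep interval *exposed* if the two dyadic intervals of the same length immediately before it exist and neither is very steep. Let $\Gamma_j^{\rm vs}$ and $\Gamma_j^{\rm ex}$ count these intervals at length $2^j$, and let $\Gamma^{\rm ex}=\sum_j\Gamma_j^{\rm ex}$. Then
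$$\Gamma_j\le\Gamma_j^{\rm ex}+2\Gamma_j^{\rm vs}+2.$$

From a steep interval we can *walk left* through steep intervals of the same length, one or two positions at a time. The walk stops at an exposed interval or in one of the first two positions.

Let $I$ be very steep, of length $2^j\ge8$, with left neighbor $I^-$. One of its eight subintervals of length $2^{j-3}$ is steep. Walk left from it. Either the walk meets an exposed interval inside $I^-\cup I$, or it visits at least four of the eight subintervals of $I^-$. Hence
$$\Gamma_j^{\rm vs}\le1+2\Gamma_{j-3}^{\rm ex}+\tfrac14\Gamma_{j-3}.$$
Sum both displays over $j$, using $\Gamma_j\le L2^{j/2}$ for $j<3$. This gives $\Gamma\le10\Gamma^{\rm ex}+C\ln T$.

Next let $\eta^{-2}\le2^j\le\sqrt T$, and walk left from the interval of length $2^j$ containing $T$. If the walk met no exposed interval, it would visit at least $\sqrt T/2$ steep intervals. This contradicts $\Gamma_j\le LT^{1/4}$. So $\Gamma^{\rm ex}\ge c\ln T$, and therefore $\Gamma^{\rm ex}\ge c\Gamma$.

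Only $O((\ln T)^{3/4})$ steep intervals are shorter than $(\ln T)^{3/2}$. Discard them. Among the remaining exposed intervals, keep the most common residue of $j$ modulo $10$. At least $c\Gamma$ intervals are kept.

Distinct blocks of equal length are disjoint. Suppose the blocks of $I$ and $I'$ meet, with $|I'|\le2^{-10}|I|$. Then $I'$ lies in one of the two intervals preceding $I$. That interval has mass at least $|I'|^{-1/2}\ge32|I|^{-1/2}$, so $I$ is not exposed. This is a contradiction. $\blacksquare$

### D.3. Proof of Lemma 3

The constants $c,C$ in this proof do not depend on $K$ or $R$. Put $\rho=Rn^{-1/2}$ and $\rho_k=\min\{2^k\rho,1\}$.

The set $\{p:|p|\le T/\eta,\ |p-\bar\lambda|>\rho\}$ is covered by $O(\ln T)$ shells $\{2^k\rho\le|p-\bar\lambda|<2^{k+1}\rho\}$ with $k\ge0$. Cover shell $k$ by at most $C$ axis-parallel boxes of diameter at most $c_02^k\rho/4$. In each box $Q$, pick a point $p_Q$ of the shell.

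For $t\in J'$, the vector $d=p_Q-\lambda_t$ has $|d|\ge2^k\rho/2$, since $R\ge130$. So $Q$ has diameter at most $c_0|d|/2$. Call $t$ a *witness* for $Q$ if the event of Lemma 1(c) occurs for this $d$. Periods are witnesses independently, each with probability at least $c\rho_k$. At a witness,
$$\Delta_t(p,x)+\Delta_t(\lambda_t,x)\ge c\rho_k\qquad\text{for all }p\in Q,\ x\in[0,1].$$

Consider the event that both of the following hold:

- For each box $Q$ of each shell $k$, every interval $H\subseteq J'$ with $\rho_k|H|\ge n^{1/4}$ contains at least $c\rho_k|H|/2$ witnesses.
- The first $n/16$ periods of $J'$ contain a replenishment.

By Chernoff's bound, this event fails with probability at most $Cn^2(\ln T)e^{-cn^{1/4}}$. This is $o(1)$, since $\ln T\le n^{2/3}$.

On this event, let $\nu$ and $x$ satisfy the hypotheses. At a replenishment, $\eta|\nu_t|\le(r_t-\nu_t\cdot a_t)^+\le T$. So $|\nu_t|\le T/\eta$ after the first $n/16$ periods.

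Since $\nu$ is monotone, the periods with $\nu_t\in Q$ form an interval. The total loss is at most $K$, so this interval has length at most $n^{1/4}/\rho_k+CK/\rho_k^2$. Summing over all boxes, $\nu$ spends at most
$$C\big(n^{3/4}+Kn/R^2+(n^{1/4}+K)\ln T\big)$$
periods in them. This is less than $n/8$ when $R$, and then $T$, is large enough. As $|J'|\ge n/4$, some period has $|\nu_t-\bar\lambda|\le\rho$. $\blacksquare$

### D.4. Proof of Lemma 4

By Hoeffding's lemma, $\exp(2\epsilon Y_t/K^2)$ is a supermartingale during each excursion of $Y$ above zero. An excursion starts at height at most $K$. By the maximal inequality, it reaches $K+x$ with probability at most $e^{-2\epsilon x/K^2}$. A union bound over the at most $T$ starting times finishes the proof. $\blacksquare$
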